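# STRONGLY STATIONARY LIMITS OF THE LOCAL RELAXATION SCHEME FOR SMOOTH REGULAR MPECS WITH GENERIC COMPONENTWISE PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steffensen and Ulbrich proved that their local relaxation scheme for mathematical programs with equilibrium constraints (MPEC) has M-stationary limits under the MPEC-LICQ and a second order sufficient condition. We show that strong stationarity is reached if every complementarity pair has its own parameter, which is reduced only when that pair violates complementarity. We assume that the iterates are exact stationary points, satisfy a weak second order necessary condition, and converge to a point where the MPEC-CRCQ and the partial MPEC-LICQ hold. No strict complementarity is required. The result holds for C^∞ data, an analytic smoothing function and almost every vector of initial parameters. Under the same assumptions on the data and subproblems, the original scalar scheme stops after finitely many steps for almost every initial parameter, provided that it would otherwise accumulate at a point satisfying these constraint qualifications where no biactive pair has two zero multipliers. The main tool is a measure estimate for the parameters at which the relaxation is not exact.

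## 1. Introduction

The subject of this paper is the MPEC

$$(1.1)\qquad \min f(x)\quad\text{s.t.}\quad g(x)\ge0,\quad h(x)=0,\quad 0\le a\perp b\ge0,$$

with $x=(x_0,a,b)\in\mathbb R^n\times\mathbb R^p\times\mathbb R^p$. The objective $f$ and the vector-valued functions $g,h$ are at least of class $C^2$.

Relaxation methods replace (1.1) by a sequence of nonlinear programs. The scheme of Steffensen and Ulbrich [SU10] enlarges the set of admissible pairs $(a_j,b_j)$ only inside a triangle of size $t$ at the origin. For $t\to0$, limits of stationary points are C-stationary under the MPEC-CRCQ [SU10, Theorem 5.2]. They are M-stationary under the MPEC-LICQ if the iterates satisfy the second order sufficient condition (SOSC) [SU10, Theorem 5.1]. Hoheisel, Kanzow and Schwartz [HKS12] extended the first result to the MPEC-CPLD. Weaker qualification conditions for C-stationarity are developed in [AHSS19], and inexact solves are studied in [KS15].

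An M-stationary point may still admit feasible descent directions, whereas a strongly stationary point does not. For relaxation and smoothing schemes, this gap is usually closed by an extra hypothesis. One such hypothesis is upper level strict complementarity, which requires all biactive multipliers to be nonzero [Sch01, LS26]. Another is asymptotic weak nondegeneracy of the iterates [FP99, KDB09]. Stronger conclusions are available for other types of methods, for example finite termination of the elastic mode penalty method [ATW07] and the B-stationarity results in [NL25, WB26]. To our knowledge, M-stationarity has remained the best conclusion for the scheme of [SU10] in the absence of such an extra hypothesis.

We improve the second order theorem of [SU10] in three steps. In all of them the iterates are exact stationary points that satisfy a weak second order necessary condition. A point is called *regular* if it satisfies the MPEC-CRCQ and the partial MPEC-LICQ.

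1. Regular limits are M-stationary (Theorem 5.1). This weakens both the MPEC-LICQ and the SOSC.
2. Let the data be $C^\infty$, and let the smoothing function be analytic, as both choices in [SU10] are. For almost every initial parameter, the scalar scheme either stops at a strongly stationary point, or each regular accumulation point has a biactive pair whose *two* multipliers vanish (Theorem 5.3).
3. In the same setting, reduce only the parameters of violated pairs. For almost every initial vector, the scheme stops at a strongly stationary point or, if the whole sequence converges to a regular point, has a strongly stationary limit. Nothing is assumed about the multipliers (Theorem 5.3).

If the smoothing function has positive curvature at the ends of its interval, a case excluded in [SU10], then 2 and 3 hold for $C^2$ data and all initial parameters. Examples show that the selective update, the exceptional null set, and the two constraint qualifications cannot be omitted in general.

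Componentwise parameters are not new. They occur in [DFNS05] and, with a different update, in the implementation in [SU10, Section 6]. The curvature test (4.3) and the Carathéodory argument in Theorem 5.1 follow [SU10]. The idea of replacing a smooth function by Taylor polynomials on small cubes comes from Yomdin's quantitative Sard theorem [Yom83].

## 2. Preliminaries

Let $e_{1j}$ and $e_{2j}$ be the unit vectors belonging to $a_j$ and $b_j$, and put $I_g(x)=\{i:g_i(x)=0\}$. For a feasible point $\bar x$ of (1.1), let

$$I_1=\{j:\bar a_j=0\},\qquad I_2=\{j:\bar b_j=0\},\qquad B=I_1\cap I_2 .$$

The pairs in $B$ are called *biactive*.

DEFINITION 2.1. A feasible point $\bar x$ is *weakly stationary* if

$$(2.1)\qquad \nabla f(\bar x)=\sum_{i\in I_g(\bar x)}\lambda_i\nabla g_i(\bar x)+\nabla h(\bar x)\mu+\sum_{j\in I_1}\hat\nu_{1j}e_{1j}+\sum_{j\in I_2}\hat\nu_{2j}e_{2j}$$

for some multipliers with $\lambda\ge0$. Write $\hat\nu_j=(\hat\nu_{1j},\hat\nu_{2j})$. The point is *M-stationary* if, in addition, $\hat\nu_j\ge0$ or $\hat\nu_{1j}\hat\nu_{2j}=0$ for every $j\in B$. It is *strongly stationary* if $\hat\nu_j\ge0$ for every $j\in B$.

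The constraint qualifications refer to the family

$$(2.2)\qquad \nabla g_i(x)\ (i\in I_g(\bar x)),\quad \nabla h_i(x)\ (\text{all } i),\quad e_{1j}\ (j\in I_1),\quad e_{2j}\ (j\in I_2).$$

DEFINITION 2.2. The *MPEC-CRCQ* [SU10] holds at $\bar x$ if every subfamily of (2.2) has constant rank for $x$ near $\bar x$. The *partial MPEC-LICQ* [Ye05] holds if, in every vanishing linear combination of (2.2) at $x=\bar x$, the coefficients of $e_{1j},e_{2j}$, $j\in B$, are zero. We call $\bar x$ *regular* if both conditions hold.

The MPEC-LICQ is linear independence of (2.2) at $\bar x$, and it implies regularity. At a regular weakly stationary point, the vectors $\hat\nu_j$, $j\in B$, are unique, although the other multipliers need not be. We call $j\in B$ a *null pair* if $\hat\nu_j=(0,0)$.

## 3. Relaxation

ASSUMPTION 3.1. The function $\theta\in C^2([-1,1])$ satisfies $\theta(\pm1)=1$, $\theta'(\pm1)=\pm1$, and $\theta''>0$ on $(-1,1)$.

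This assumption is in force throughout. We allow, but do not require, the further condition $\theta''(\pm1)=0$ of [SU10]. We call $\theta$ *analytic* if it extends to a real analytic function near $[-1,1]$. The two functions used in [SU10],

$$\theta(z)=1-\tfrac2\pi\cos\tfrac{\pi z}{2}\qquad\text{and}\qquad\theta(z)=\tfrac18(-z^4+6z^2+3),$$

are analytic and even. By convexity, $|z|<\theta(z)\le1$ and $|\theta'(z)|<1$ on $(-1,1)$.

For $t\in(0,\infty)^p$, put $z_j=(a_j-b_j)/t_j$ and

$$\Phi_j(x,t)=\begin{cases}a_j+b_j-t_j\theta(z_j),&|z_j|<1,\\ 2\min(a_j,b_j),&|z_j|\ge1.\end{cases}$$

The relaxed problem is

$$R(t)\qquad \min f(x)\quad\text{s.t.}\quad g(x)\ge0,\quad h(x)=0,\quad a,b\ge0,\quad\Phi(x,t)\le0 .$$

For $t_1=\dots=t_p$, this is the problem of [SU10]. Write $\nabla\Phi_j=\alpha_je_{1j}+\beta_je_{2j}$, so that $\alpha_j,\beta_j\ge0$ and $\alpha_j+\beta_j=2$. For $|z_j|<1$,

$$(3.1)\qquad \alpha_j=1-\theta'(z_j),\qquad \nabla^2\Phi_j=-\frac{\theta''(z_j)}{t_j}(e_{1j}-e_{2j})(e_{1j}-e_{2j})^T .$$

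For $|z_j|\ge1$ we set $\nabla^2\Phi_j=0$. This is the true Hessian unless $|z_j|=1$ and $\theta''(z_j)\ne0$.

DEFINITION 3.1. A *second order point* of $R(t)$ is a KKT point $x$, together with multipliers $(\lambda,\mu,\nu_1,\nu_2,\xi)$, such that the Hessian of

$$\mathcal L=f-\lambda^Tg-\mu^Th-\nu_1^Ta-\nu_2^Tb+\xi^T\Phi$$

is positive semidefinite on the subspace orthogonal to the gradients of all active constraints.

This subspace lies in the critical cone, so every KKT point satisfying the SOSC is a second order point. At a KKT point we use the combined multipliers

$$\hat\nu_j=(\nu_{1j}-\xi_j\alpha_j,\ \nu_{2j}-\xi_j\beta_j).$$

The pair $j$ is *violated* at $x$ if $a_j>0$ and $b_j>0$.

LEMMA 3.1. *Let $x$ be a KKT point of $R(t)$.*

1. *If $j$ is violated, then $|z_j|<1$, $a_j+b_j\le t_j$ and $\hat\nu_j=-\xi_j(\alpha_j,\beta_j)$. In particular, $2\xi_j=\|\hat\nu_j\|_1$.*
2. *If $j$ is not violated and $\max(a_j,b_j)<t_j$, then $\Phi_j<0$ and $\hat\nu_j\ge0$.*
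3. *If $j$ is not violated and $\max(a_j,b_j)\ge t_j$, then $\nabla\Phi_j$ is twice the unit vector of the vanishing variable, and $\nabla^2\Phi_j=0$.*

*In cases 2 and 3, the component of $\hat\nu_j$ that belongs to a positive variable is zero. If no pair is violated, then $x$ is strongly stationary for (1.1).*

*Proof.* In case 1, $|z_j|\ge1$ would give $\Phi_j>0$. Hence $a_j+b_j\le t_j\theta(z_j)\le t_j$. Moreover, $\nu_{1j}=\nu_{2j}=0$.

In case 2, $\Phi_j=t_j(|z_j|-\theta(z_j))<0$, so $\xi_j=0$. In case 3, $|z_j|\ge1$, and the claims follow from the definition of $\Phi_j$.

The remaining statements follow from complementary slackness, since a pair at the origin belongs to case 2. □

We analyze the following method.

**Algorithm 1.** Choose $\sigma\in(0,1)$ and $t^0\in(0,\infty)^p$. For $k=0,1,\dots$:

1. Find a second order point $x^k$ of $R(t^k)$.
2. If no pair is violated at $x^k$, stop.
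3. Update the parameters by one of the following rules, fixed for the whole run.
   - *Scalar rule:* here $t^0=(\tau,\dots,\tau)$, and $t^{k+1}=\sigma t^k$.
   - *Selective rule:* $t_j^{k+1}=\sigma t_j^k$ if $j$ is violated at $x^k$, and $t_j^{k+1}=t_j^k$ otherwise.

The scalar rule is the update of the basic algorithm in [SU10], with all tolerances set to zero. As in that paper, we take the existence of the iterates as given.

## 4. Properties of the Relaxation

Our aim is to show that a violated pair rarely carries a multiplier bounded away from zero. We first eliminate the constraints $g$ and $h$.

Let $Q=[-\varrho,\varrho]^D$ be a cube with coordinates $y=(w,(a_i,b_i)_{i\in B})$, so that the functions $\Phi_i$, $i\in B$, can be evaluated at $y$. A *pattern* $(L,A)$ consists of a set $A\subset B$ and a coordinate subspace $L\subset\mathbb R^D$ that contains $e_{1i}$ and $e_{2i}$ for all $i\in A$. Let $\Pi_L$ be the orthogonal projection onto $L$.

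DEFINITION 4.1. Let $F$ be $C^2$ near $Q$, and let $\eta\ge0$. We call $(y,\xi)\in(Q\cap L)\times\mathbb R^A$ an *$\eta$-critical point* of $(F,t)$ with pattern $(L,A)$ if $|z_i|<1$ and $\Phi_i(y,t)=0$ for all $i\in A$, and if

$$(4.1)\qquad r=\Pi_L\Big(\nabla F(y)+\sum_{i\in A}\xi_i\nabla\Phi_i\Big),\qquad H=\nabla^2F(y)+\sum_{i\in A}\xi_i\nabla^2\Phi_i$$

satisfy

$$(4.2)\qquad \|r\|\le\eta,\qquad d^THd\ge-\eta\|d\|^2\quad\text{for all } d\in L \text{ with } \nabla\Phi_i^Td=0\ (i\in A).$$

For $\eta=0$ we speak of a *critical point*.

At a critical point, we may insert $d=\beta_ie_{1i}-\alpha_ie_{2i}$ in (4.2). Since $\|d\|\le2$ and $\alpha_i+\beta_i=2$, formula (3.1) gives

$$(4.3)\qquad \xi_i\,\theta''(z_i)\le t_i\max_Q\|\nabla^2F\|\qquad(i\in A).$$

LEMMA 4.1. *Let $\bar x$ be regular and $K\subset I_g(\bar x)$. Put*

$$c=(g_K,\ h,\ a_{I_1\setminus B},\ b_{I_2\setminus B}),\qquad M=c^{-1}(0).$$

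*There are a cube $Q$ and a diffeomorphism $\chi$ from a neighbourhood of $Q$ onto a relatively open subset of $M$ with the following properties. The map $\chi$ is as smooth as the data, satisfies $\chi(0)=\bar x$, and preserves the coordinates $(a_i,b_i)_{i\in B}$. Put $F=f\circ\chi$. If $y\in Q$ and $x=\chi(y)$ is a second order point of some $R(t)$ with $I_g(x)=K$, then*

$$(4.4)\qquad \nabla_wF(y)=0,\qquad\nabla_{(a_i,b_i)}F(y)=\hat\nu_i\quad(i\in B).$$

*Moreover, $(y,\xi_A)$ is a critical point of $(F,t)$ with a pattern $(L,A)$ in which $A$ is the set of violated pairs with $\Phi_i=0$.*

*Proof.* By the MPEC-CRCQ and the rank theorem, $M$ is a manifold near $\bar x$, with tangent spaces $\ker c'(x)$. By the partial MPEC-LICQ, the linear forms $a_i,b_i$, $i\in B$, are independent on $\ker c'(\bar x)$. They can therefore be completed to local coordinates on $M$. Let $\chi$ be the inverse of this chart. Choose $Q$ so small that the positive components of $\bar a$ and $\bar b$ stay positive on $\chi(Q)$.

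Let $x=\chi(y)$ be as in the statement. With the multipliers of $x$ held fixed, define

$$\ell=f-\lambda^Tg-\mu^Th-\sum_{j=1}^p(\hat\nu_{1j}a_j+\hat\nu_{2j}b_j).$$

Then $\nabla\ell(x)=\nabla\mathcal L(x)=0$. No pair outside $B$ is violated, so Lemma 3.1 and $I_g(x)=K$ give

$$\ell\circ\chi=F-\sum_{i\in B}(\hat\nu_{1i}a_i+\hat\nu_{2i}b_i),\qquad \nabla^2\mathcal L(x)=\nabla^2\ell(x)+\sum_{i\in A}\xi_i\nabla^2\Phi_i .$$

Differentiating the first identity once yields (4.4). Differentiating it twice and using $\nabla\ell(x)=0$ yields $\nabla^2F(y)=\chi'(y)^T\nabla^2\ell(x)\chi'(y)$. Since $\chi$ preserves the coordinates indexed by $B$, it follows that

$$H=\chi'(y)^T\nabla^2\mathcal L(x)\chi'(y).$$

Let $L$ be the subspace defined by setting to zero those coordinates $a_i,b_i$, $i\in B$, that vanish at $y$. Then $r=0$ by (4.4) and Lemma 3.1.

Finally, let $d\in L$ satisfy $\nabla\Phi_i^Td=0$ for $i\in A$. The vector $\chi'(y)d$ is tangent to $M$ and has the same $B$-coordinates as $d$. It is thus orthogonal to all active gradients of $R(t)$, where part 3 of Lemma 3.1 covers the active $\Phi_j$ with $j\notin A$. Hence $d^THd\ge0$. □

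For the rest of this section, $\theta$ is analytic. Put $\omega(z)=\theta(z)-z\theta'(z)$. For $|z_i|<1$,

$$(4.5)\qquad \partial_{t_i}\Phi_i=-\omega(z_i),\qquad \partial_{t_i}\nabla\Phi_i=\frac{z_i\theta''(z_i)}{t_i}(e_{1i}-e_{2i}).$$

Fix an integer $q\ge1$ that is at least the order of vanishing of $\theta''$ at $1$ and at $-1$. We have $\omega(\pm1)=0$ and $\omega'(z)=-z\theta''(z)$. At each endpoint, $\omega$ therefore vanishes to exactly one order more than $\theta''$. Consequently, there is $C_\theta$ such that

$$(4.6)\qquad (1-|z|)^q\le C_\theta\,\theta''(z),\qquad|\omega(z)|\le C_\theta(1-|z|)\,\theta''(z)\qquad(|z|<1).$$

We write $\delta_i=1-|z_i|$, and $|S|$ for the outer Lebesgue measure of $S\subset\mathbb R$.

The next lemma is the central estimate. Its proof shows that a branch of nearly critical points that follows an endpoint of the relaxed arc produces a direction of negative curvature.

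LEMMA 4.2. *Fix $Q$, a pattern $(L,A)$, a nonempty set $A_0\subset A$, a degree $N$, and numbers $\gamma,\Gamma>0$. There are $C,T_0>0$ with the following property.*

*Let $0<T\le T_0$, $0<\Delta\le1/4$ and $\eta=T\Delta^{q+2}$. Let $Q'\subset Q$ be a cube, and let $P$ be a polynomial of degree at most $N$ with $\|\nabla^2P\|\le\Gamma$ on $Q'$. Let $t_i>0$, $i\in A\setminus A_0$, be arbitrary. Denote by $S$ the set of $s\in[T,2T]$ such that, with $t_i=s$ for $i\in A_0$, there is an $\eta$-critical point of $(P,t)$ with pattern $(L,A)$ and*

$$(4.7)\qquad y\in Q',\qquad\min_{i\in A_0}\xi_i\ge\gamma,\qquad\Delta\le\max_{i\in A_0}\delta_i\le2\Delta .$$

*Then $|S|\le CT\Delta$.*

*Proof.* Regard $T$, $\Delta$, the cube $Q'$, the coefficients of $P$ and $(t_i)_{i\in A\setminus A_0}$ as parameters. The conditions on $(s,y,\xi)$ form a first order formula built from polynomials and the restrictions of $\theta,\theta',\theta''$ to $[-1,1]$. They thus define a set in the structure $\mathbb R_{\rm an}$ (see Appendix A).

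Apply Lemma A.1 to the components of $y$, the components of $r$, and the functions $s\delta_i$, $i\in A_0$. Their absolute values are at most $\varrho$, $\eta$ and $4T\Delta$, respectively. We obtain a piecewise $C^1$ selection $s\mapsto(y(s),\xi(s))$ on $S$. For every $\varepsilon\in(0,1]$, its derivatives satisfy

$$(4.8)\qquad \|y'\|\le\frac{\varepsilon}{T\Delta},\qquad\|r'\|\le\Delta^{q+1},\qquad|(s\delta_i)'|\le\frac12\quad(i\in A_0)$$

outside a set of measure at most $C_1T\Delta/\varepsilon$. The constant $C_1$, like $C_2,C_3,C_4$ below, is independent of the parameters and of $\varepsilon$. It suffices to show that (4.8) holds nowhere if $\varepsilon$ and $T_0$ are chosen suitably.

Suppose that (4.8) holds at some $s$. Put $u_i=(e_{1i}+e_{2i})/2$ and

$$d=y'-\sum_{i\in A_0}\omega(z_i)u_i\in L,\qquad\Lambda=\sum_{i\in A_0}\theta''(z_i)>0 .$$

Differentiate the equations $\Phi_i=0$ along the selection. By (4.5), $\nabla\Phi_i^Ty'=\omega(z_i)$ for $i\in A_0$, while $\nabla\Phi_i^Ty'=0$ for $i\in A\setminus A_0$. Since $\nabla\Phi_i^Tu_i=1$, we get $\nabla\Phi_i^Td=0$ for all $i\in A$. So $d$ is admissible in (4.2).

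Next, differentiate $r$ and multiply by $d^T$. The terms containing $\xi_i'$ vanish, and (4.5) gives

$$d^Tr'=d^THy'+\sum_{i\in A_0}\frac{\xi_i\theta''(z_i)}{s}\,z_i(a_i-b_i)' .$$

By (3.1), $Hu_i=\nabla^2P(y)u_i$. Therefore

$$(4.9)\qquad d^THd=d^Tr'-\sum_{i\in A_0}\omega(z_i)\,d^T\nabla^2P(y)u_i-\sum_{i\in A_0}\frac{\xi_i\theta''(z_i)}{s}\,z_i(a_i-b_i)' .$$

For $i\in A_0$ we have $|z_i|\ge1/2$ and $|a_i-b_i|=s-s\delta_i$. By (4.8),

$$z_i(a_i-b_i)'=|z_i|\,\big(1-(s\delta_i)'\big)\ge\tfrac14 .$$

The last sum in (4.9) is thus at least $\gamma\Lambda/(8T)$. By (4.6) and (4.7),

$$\Delta^q\le C_\theta\Lambda,\qquad\Big\|\sum_{i\in A_0}\omega(z_i)\nabla^2P(y)u_i\Big\|\le C_2\Delta\Lambda .$$

Since $\omega$ is bounded, $\|d\|\le\varepsilon/(T\Delta)+C_3$. This is at most $2\varepsilon/(T\Delta)$ if $T_0\le\varepsilon/C_3$. Inserting these bounds in (4.9), we find

$$d^THd+\eta\|d\|^2\le\frac{2\varepsilon}{T\Delta}\big(\Delta^{q+1}+C_2\Delta\Lambda\big)-\frac{\gamma\Lambda}{8T}+\frac{4\varepsilon^2\Delta^q}{T}\le\Big(C_4\varepsilon-\frac\gamma8\Big)\frac\Lambda T .$$

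Fix $\varepsilon<\min\{1,\gamma/(8C_4)\}$, and then $T_0\le\varepsilon/C_3$. The right-hand side is negative, which contradicts (4.2). □

We now pass from polynomials to smooth functions. For fixed $\sigma\in(0,1)$, let $G(\tau)=\{\tau,\sigma\tau,\sigma^2\tau,\dots\}$.

THEOREM 4.1. *Let $\theta$ be analytic and $F$ of class $C^\infty$ near $Q$. Fix $\gamma>0$, a nonempty set $J\subset B$, and $\tau_i>0$ for $i\in B\setminus J$. Let $E$ be the set of $s>0$ for which there is a vector $t$ with*

$$t_i=s\ \ (i\in J),\qquad t_i\in G(\tau_i)\ \ (i\in B\setminus J),$$

*such that $(F,t)$ has a critical point with $A\cap J\ne\emptyset$ and $\xi_i\ge\gamma$ for all $i\in A\cap J$. Then*

$$(4.10)\qquad |E\cap[T,2T]|=O\big(T^{1+1/(4q)}\big)\qquad(T\to0).$$

*Moreover, $E^\infty=\{\tau>0:\sigma^m\tau\in E\text{ for infinitely many }m\in\mathbb N\}$ is a null set.*

*Proof.* Constants denoted by $C$ do not depend on $T$, $\Delta$ or the critical point. Let $T$ be small and $s\in E\cap[T,2T]$. Let $(y,\xi)$ be a corresponding critical point with pattern $(L,A)$, and put $A_0=A\cap J$.

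Choose an integer power $\Delta$ of $2$ with $\Delta\le\max_{i\in A_0}\delta_i\le2\Delta$. By (4.3) and (4.6),

$$(4.11)\qquad \Delta^q\le CT .$$

Put $\eta=T\Delta^{q+2}$ and $\eta_0=\Delta^{2q+3}$. Then $\eta_0\le C\Delta\eta$, and $\Delta\to0$ uniformly as $T\to0$. In particular, $\Delta\le1/4$ and $\eta_0<T$ for small $T$.

First we remove the pairs with very small parameters. Let $\tilde A=\{i\in A:t_i>\eta_0\}$, which contains $A_0$. Let $\tilde L\subset L$ be the subspace on which $a_i=b_i=0$ for $i\in A\setminus\tilde A$, and put $\tilde y=\Pi_{\tilde L}y\in Q$. For $i\in A$ we have

$$|a_i-b_i|<t_i\theta(z_i)=a_i+b_i\le t_i ,$$

so $\|y-\tilde y\|\le|B|\eta_0$. The derivatives of the deleted functions $\Phi_i$ vanish on $\tilde L$, the other $\Phi_i$ are unaffected, and $\nabla F$ and $\nabla^2F$ are Lipschitz on $Q$. Hence $(\tilde y,\xi_{\tilde A})$ is $C\eta_0$-critical for $(F,t)$ with pattern $(\tilde L,\tilde A)$.

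Next, divide $Q$ into at most $C\Delta^{-1/2}$ cubes of side length at most $\Delta^{1/(2D)}$. For each such cube $Q'$, let $P$ be the Taylor polynomial of $F$ at its centre, of degree $N=2D(2q+3)+1$. On $Q'$,

$$\|\nabla F-\nabla P\|+\|\nabla^2F-\nabla^2P\|\le C\Delta^{(N-1)/(2D)}=C\eta_0 .$$

In particular, the Hessians $\nabla^2P$ are bounded on their cubes by a common constant $\Gamma$. If $\tilde y\in Q'$, then $(\tilde y,\xi_{\tilde A})$ is $C\eta_0$-critical for $(P,t)$, and hence $\eta$-critical when $T$ is small. So $s$ belongs to one of the sets $S$ of Lemma 4.2.

It remains to count these sets for a given $\Delta$. There are finitely many patterns and at most $C\Delta^{-1/2}$ cubes. Each $t_i$ with $i\in\tilde A\setminus J$ lies in $G(\tau_i)\cap(\eta_0,\infty)$, which has at most $C\log(1/\Delta)$ elements. Summing over the powers of $2$ that satisfy (4.11), we get

$$|E\cap[T,2T]|\le C\sum_\Delta\big(\log\tfrac1\Delta\big)^{|B|}\Delta^{-1/2}\,T\Delta\le CT\sum_\Delta\Delta^{1/4}\le CT^{1+1/(4q)} .$$

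For fixed $R>0$, it follows that $|\{\tau\in[R,2R]:\sigma^m\tau\in E\}|=O(\sigma^{m/(4q)})$. This is summable in $m$, so $E^\infty$ is null by the Borel–Cantelli lemma. □

## 5. Convergence

We consider second order points $x^k$ of $R(t^k)$ such that

$$(5.1)\qquad x^k\to\bar x,\qquad\max\{t_j^k: j\text{ is violated at }x^k\}\to0,$$

where $\max\emptyset=0$. The second condition holds whenever $t^k\to0$.

It also holds in every infinite run of the selective rule. Indeed, when $j$ is violated for the $m$-th time, its parameter is $\sigma^{m-1}t_j^0$. Hence every convergent subsequence of an infinite run of Algorithm 1 satisfies (5.1).

THEOREM 5.1. *Let $x^k$ be second order points of $R(t^k)$ that satisfy (5.1). Then $\bar x$ is feasible for (1.1), and every pair that is violated infinitely often belongs to $B$. If $\bar x$ is regular, then it is M-stationary, and $\hat\nu_j^k\to\hat\nu_j$ for all $j\in B$.*

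*Proof.* If $j$ is violated infinitely often, then $\bar a_j=\bar b_j=0$ by Lemma 3.1 and (5.1). Otherwise $a_j^kb_j^k=0$ for large $k$. This proves the first two assertions.

Now let $\bar x$ be regular. By Lemma 3.1, for large $k$ the vector $\nabla f(x^k)$ is a linear combination of the family (2.2) at $x^k$, with nonnegative coefficients for the $\nabla g_i$. By Carathéodory's theorem for cones, a linearly independent subfamily suffices. Along a subsequence this subfamily is fixed, and by the MPEC-CRCQ it is also independent at $\bar x$. Its coefficients therefore converge, which gives (2.1).

Consider any subsequence on which $I_g(x^k)=K$ is constant. Then $K\subset I_g(\bar x)$, and for large $k$ we have $x^k\in M$ in the notation of Lemma 4.1. Thus $x^k=\chi(y^k)$ with $y^k\to0$. By (4.4),

$$\nabla_wF(0)=0,\qquad\hat\nu_j^k\to\tilde\nu_j:=\nabla_{(a_j,b_j)}F(0)\quad(j\in B).$$

Consequently, $\nabla f(\bar x)-\sum_{j\in B}(\tilde\nu_{1j}e_{1j}+\tilde\nu_{2j}e_{2j})$ is orthogonal to $\ker c'(\bar x)$, and so it lies in the row space of $c'(\bar x)$. Comparing with (2.1) and using the partial MPEC-LICQ, we obtain $\tilde\nu_j=\hat\nu_j$. As there are only finitely many sets $K$, the whole sequence $\hat\nu_j^k$ converges to $\hat\nu_j$.

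Let $j\in B$. If there are infinitely many $k$ at which $j$ is not violated, then $\hat\nu_j^k\ge0$ or $\hat\nu_{1j}^k\hat\nu_{2j}^k=0$ for these $k$. This property passes to the limit.

Otherwise $\hat\nu_j^k=-\xi_j^k(\alpha_j^k,\beta_j^k)\le0$ for large $k$. Suppose that both components of $\hat\nu_j$ are negative. Then $\xi_j^k$ has a positive limit, so $j\in A$ for large $k$. Also, $\alpha_j^k$ has a limit in $(0,2)$, so $z_j^k$ has a limit in $(-1,1)$. Thus $\xi_j^k\theta''(z_j^k)$ has a positive limit, while $t_j^k\to0$. This contradicts (4.3). Hence $\hat\nu_{1j}\hat\nu_{2j}=0$. □

The stronger results require one of the following two conditions.

- **(H1)** $f,g,h$ are of class $C^\infty$, and $\theta$ is analytic.
- **(H2)** $\theta''(1)>0$ and $\theta''(-1)>0$.

Condition (H1) covers both smoothing functions of [SU10]. Condition (H2) holds for $\theta(z)=(1+z^2)/2$. It allows $C^2$ data, at the price that $\Phi$ is only $C^{1,1}$.

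THEOREM 5.2. *Assume (H1) or (H2), and fix $\sigma\in(0,1)$. There are Lebesgue null sets $\mathcal N\subset(0,\infty)^p$ and $\mathcal N_1\subset(0,\infty)$, which depend only on $f,g,h,\theta,\sigma$ and are empty under (H2), with the following property. Let $x^k$ be second order points of $R(t^k)$ that satisfy (5.1), and let $\bar x$ be regular.*

1. *If $\tau\notin\mathcal N$ and $t_j^k\in G(\tau_j)$ for all $j$ and $k$, then every pair that is violated infinitely often is a null pair of $\bar x$.*
2. *If $\tau\notin\mathcal N_1$, if $t^k=(s_k,\dots,s_k)$ with $s_k\in G(\tau)$, and if $\bar x$ has no null pair, then no pair is violated for large $k$.*

*Proof.* Assume (H2), and let $j$ be violated along a subsequence. We may take $I_g(x^k)$ to be constant on it. For large $k$, either $\xi_j^k=0$ or (4.3) applies. Hence

$$\|\hat\nu_j^k\|_1=2\xi_j^k\le\frac{Ct_j^k}{\min\theta''}\to0 .$$

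By Theorem 5.1, $j$ is a null pair. This gives both assertions with empty exceptional sets.

Now assume (H1). The exceptional sets must not depend on $\bar x$, so we begin by fixing countably many charts. The set $M$ in Lemma 4.1 depends only on the triple $(K,I_1,I_2)$. For a given triple, consider all regular points $\bar x$ with these index sets $I_1,I_2$ and with $K\subset I_g(\bar x)$. They are covered by the relatively open sets $\chi(\operatorname{int}Q)\subset M$. By the Lindelöf property, countably many of these sets suffice. We fix such a countable family for each triple.

Take one of the fixed charts, an index $j\in B$ and a number $\gamma\in\{1,\frac12,\frac13,\dots\}$. Let $\mathcal G$ be the set of $t\in(0,\infty)^p$ for which $(F,t)$ has a critical point with $j\in A$ and $\xi_j\ge\gamma$.

For a fixed pattern, these conditions on $(y,\xi,t)$ are closed relative to the open set $\{t>0,\ |z_i|<1\ (i\in A)\}$. For the second condition in (4.2), this holds because the subspace involved has a continuous basis, made of unit vectors and the vectors $\beta_ie_{1i}-\alpha_ie_{2i}$. Hence $\mathcal G$ is a countable union of compact sets. It follows that

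$$\mathcal N(\chi,j,\gamma)=\bigcap_{l\in\mathbb N}\ \bigcup_{m\in\mathbb N_0^p,\ m_j\ge l}\big\{\tau:(\sigma^{m_1}\tau_1,\dots,\sigma^{m_p}\tau_p)\in\mathcal G\big\}$$

is a Borel set. If the $\tau_i$, $i\ne j$, are fixed, then its section in $\tau_j$ is the set $E^\infty$ of Theorem 4.1 with $J=\{j\}$. By Fubini's theorem, $\mathcal N(\chi,j,\gamma)$ is null.

Let $\mathcal N$ be the union of these countably many sets. Let $\mathcal N_1$ be the union of the sets $E^\infty$ with $J=B$, taken over all $\gamma$ as above and all fixed charts with $B\neq\emptyset$. Both sets are null.

Suppose that infinitely many $x^k$ have a violated pair. In part 1, we keep only those $k$ at which a given pair $j$ is violated. Pass to a subsequence on which $K=I_g(x^k)$ and the set $V$ of violated pairs are constant. Then $\emptyset\ne V\subset B$. For large $k$, the points $x^k$ lie in $M$, and hence in $\chi(\operatorname{int}Q)$ for a fixed chart that covers $\bar x$. By Lemma 4.1, they give critical points of $(F,t^k)$ with $A\subset V$. By Lemma 3.1, Theorem 5.1 and (5.1),

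$$\xi_i^k\to\tfrac12\|\hat\nu_i\|_1,\qquad t_i^k\to0\qquad(i\in V).$$

In part 1, suppose that $\hat\nu_j\ne0$. Then, for a suitable $\gamma$ and all large $k$, we have $\xi_j^k\ge\gamma$ and hence $j\in A$. Thus $t^k\in\mathcal G$ and $t_j^k\to0$. This means that $\tau\in\mathcal N$, a contradiction.

In part 2, $\hat\nu_i\ne0$ for all $i\in V$. For a suitable $\gamma$ and all large $k$, we therefore have $A=V$ and $\xi_i^k\ge\gamma$ on $A$. Thus $s_k\in E$ for $J=B$, and $s_k\to0$. This means that $\tau\in\mathcal N_1$, again a contradiction. □

We can now state the main result.

THEOREM 5.3. *Assume (H1) or (H2). Run Algorithm 1 either with the selective rule and $t^0\notin\mathcal N$, or with the scalar rule and $\tau\notin\mathcal N_1$. If the algorithm stops, then its last iterate is strongly stationary for (1.1). Otherwise, all accumulation points are feasible, and the following holds.*

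1. *Under the selective rule, if the sequence $(x^k)$ converges to a regular point $\bar x$, then $\bar x$ is strongly stationary.*
2. *Under either rule, every regular accumulation point is M-stationary and has a null pair. In particular, it is strongly stationary if it has only one biactive pair.*

*Proof.* The first two claims follow from Lemma 3.1 and Theorem 5.1.

For part 1, let $j\in B$. If $j$ is violated infinitely often, then $\hat\nu_j=0$ by Theorem 5.2. If not, then $t_j^k$ is eventually a positive constant, while $(a_j^k,b_j^k)\to0$. By part 2 of Lemma 3.1, $\hat\nu_j^k\ge0$ for large $k$. Theorem 5.1 then gives $\hat\nu_j\ge0$.

For part 2, every iterate of an infinite run has a violated pair. The claim follows by applying Theorems 5.1 and 5.2 to a subsequence that converges to the accumulation point. □

Part 1 uses convergence of the whole sequence, and we do not claim it for arbitrary accumulation points.

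We close with three examples on the role of the hypotheses. In all of them $\theta$ is even, and the points given satisfy the SOSC. The first shows that part 1 is false for the scalar rule, whatever the initial parameter.

EXAMPLE 5.1. Let $n=0$ and $p=2$, with no constraints $g,h$, and let

$$f=(a_1-b_1)^2-(a_1+b_1)^3+\Big(a_2-\frac{2(a_1+b_1)}{\theta(0)}\Big)^2-b_2 .$$

For $t=(s,s)$, the point $a_1=b_1=s\theta(0)/2$, $a_2=2s$, $b_2=0$ is a KKT point with $\nu=0$ and $\xi=(3s^2\theta(0)^2,\frac12)$. The critical directions satisfy $d_{a_1}+d_{b_1}=d_{b_2}=0$, and for them

$$d^T\nabla^2\mathcal L\,d=\big(2-3s\theta(0)^2\theta''(0)\big)(d_{a_1}-d_{b_1})^2+2d_{a_2}^2 .$$

So the SOSC holds for all small $s$. The limit $0$ satisfies the MPEC-LICQ and has $\hat\nu_1=(0,0)$ and $\hat\nu_2=(0,-1)$. It is not strongly stationary. The second pair is never violated at these points, so the selective rule would not reduce $t_2$ there.

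The second example shows that, for the smoothing functions of [SU10], every initial parameter is exceptional for some smooth objective.

EXAMPLE 5.2. Let $\theta''(1)=0$, $n=0$ and $p=1$, with no constraints $g,h$. Fix any $\tau>0$, and put $s_k=\sigma^k\tau$ and $\varepsilon_k=e^{-1/s_k}$. Choose $\zeta\in C_c^\infty((0,\infty))$ equal to one near $1$, such that the functions $\zeta(\cdot/s_k)$ have disjoint supports. Choose $z_k\in(0,1)$ so close to $1$ that $\zeta=1$ near $z_k$ and

$$c_k:=\frac{1-\theta'(z_k)}{2\varepsilon_k}\le1,\qquad\theta''(z_k)<2s_k\varepsilon_k .$$

Put $f(a,b)=\psi(a-b)-b$, where

$$\psi(v)=\sum_k\frac{\varepsilon_k}{2}\,\zeta(v/s_k)\,(v-s_kz_k-c_k)^2 .$$

The $l$-th derivative of the $k$-th term is $O(\varepsilon_ks_k^{-l})$. Hence $\psi$ is smooth and flat at $0$.

Define $x^k$ by $a-b=s_kz_k$ and $a+b=s_k\theta(z_k)$. At this point $\psi'=(\theta'(z_k)-1)/2$ and $\psi''=\varepsilon_k$. Thus $x^k$ is a KKT point of $R(s_k)$ with $\xi=1/2$. The SOSC holds because $\varepsilon_k>\theta''(z_k)/(2s_k)$.

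The pair is violated at every $x^k$, so this sequence is a possible run of either rule. Its limit $0$ satisfies the MPEC-LICQ and has the multiplier $(0,-1)$.

The last example shows that even M-stationarity can be lost if either half of the regularity assumption is removed.

EXAMPLE 5.3. Let $n=p=1$, and consider

$$\min\ \tfrac12x_0-a-b\quad\text{s.t.}\quad x_0-\kappa(a,b)\ge0,\quad x_0+\kappa(a,b)\ge0,\quad0\le a\perp b\ge0,$$

with $\kappa=a-b$ or $\kappa=a^2-b^2$. The point $(0,s\theta(0)/2,s\theta(0)/2)$ is a KKT point of $R(s)$ with $\lambda=(\frac14,\frac14)$ and $\xi=1$. Its three active gradients are independent and have positive multipliers, so the critical cone is trivial and the SOSC holds.

For $\kappa=a-b$, the limit $0$ satisfies the MPEC-CRCQ. For $\kappa=a^2-b^2$, it satisfies the partial MPEC-LICQ. In both cases, (2.1) forces $\lambda_1+\lambda_2=\frac12$, and both biactive multipliers are then at most $-\frac12$. Hence the limit is not M-stationary.

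## Appendix A

This appendix supplies the uniform finiteness statement needed in Lemma 4.2. A set or map is *definable* if it is described by a first order formula in $\mathbb R_{\rm an}$, the ordered field of real numbers with all restricted analytic functions. This structure is o-minimal. We use two standard consequences, for which we refer to [DM96, Section 4].

- *Definable choice.* Every definable set $\Sigma\subset\mathbb R^k\times\mathbb R^l$ contains the graph of a definable map whose domain is the projection of $\Sigma$ to $\mathbb R^k$.
- *$C^1$ cell decomposition.* Given finitely many definable subsets of $\mathbb R^{k+1}$ and definable functions on them, there is a finite partition of $\mathbb R^{k+1}$ into cells, compatible with these sets, such that each function is $C^1$ on each cell in its domain. The fibre of a cell over a point of $\mathbb R^k$ is empty, a point, or an open interval.

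LEMMA A.1. *Let $\Sigma\subset\mathbb R^k\times\mathbb R\times\mathbb R^l$ and $\psi_1,\dots,\psi_m:\Sigma\to\mathbb R$ be definable. There is $N_0$ such that the following holds for every parameter $\pi\in\mathbb R^k$.*

*The set $S_\pi=\{s:(\pi,s,v)\in\Sigma\text{ for some }v\}$ has a partition into at most $N_0$ points and open intervals. There is a selection $v(s)$ with $(\pi,s,v(s))\in\Sigma$ such that, on each of these intervals, $v$ is $C^1$ and every function $\varphi_i(s)=\psi_i(\pi,s,v(s))$ is $C^1$ and monotone. If $|\varphi_i|\le R$ on $S_\pi$, then*

$$|\{s:|\varphi_i'(s)|>\vartheta\}|\le\frac{2N_0R}{\vartheta}\qquad\text{for all }\vartheta>0 .$$

*Proof.* Choose $v$ as a definable function of $(\pi,s)$. Apply cell decomposition to its domain, to $v$, to the functions $\varphi_i$, and to the definable sets on which $\partial_s\varphi_i$ exists and is positive, zero or negative. Let $N_0$ be the number of cells. The fibres of the cells over $\pi$ give the required partition.

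On each interval of the partition, monotonicity implies $\int|\varphi_i'|\le2R$. Markov's inequality now gives the estimate. □
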